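# Instance-Optimal Distributed Outlier Detection using Circular Z-Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed outlier detection, a vector of $N$ values is the sum of slices held by $L$ nodes, and an aggregator must find the keys with exceptional values. Known sketches are cheap when the data is nearly sparse around a single mode. Their guarantees do not say how much communication a given data set actually requires.

In this paper we determine this amount, up to logarithmic factors, for every multiset of aggregated values. Values lie in a finite abelian group $G$, such as machine words. The order of the keys and the split into slices are unrestricted, and the nodes share random bits. Let $z$ be the largest z-score that a value attains when the data is mapped to the unit circle by a character of $G$. Finding a key with that value costs about $N/(1+z^2)$ bits per node. The lower bound holds for interactive protocols that know the exact histogram in advance. One two-round protocol that knows nothing about the data matches it for all keys and at every budget.

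We also give a self-stopping algorithm for top-$k$ outlier queries with ties included. Whenever the answer contains at most half of the keys, it is instance-optimal within a factor $O(\log|G|\cdot\log(N|G|))$ among all bounded-error protocols. Finally, we determine the cost of single-round protocols for every known histogram. Decoding takes time polynomial in $N$ and $|G|$.

## 1. INTRODUCTION

Many analytics jobs sum signed scores by key across several data centers and then report the few keys whose totals are unusual. A local slice says little about the totals, because contributions from different nodes can cancel. Shipping all slices solves the problem, but communication then dominates the job.

Yan et al. [17] studied this problem for web search quality logs. They compress each slice by a random projection, and recover the outliers and the unknown mode from the summed sketches. Under two conjectures, they show that $s^{O(1)}\log N$ measurements suffice when all but $s$ values equal the mode. For other data they measure accuracy against communication experimentally. Chen and Zhang [7] later proved error bounds in terms of the tail of the data around its best single center.

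These results leave open what the best trade-off between accuracy and communication is on the data at hand. There are three obstacles to finding it.

1. Data may have several modes, and then its tail around every center is large.
2. The Threshold Algorithm [8] is instance-optimal for top-$k$ queries, but only for monotone scores and among algorithms that access sorted lists.
3. Communication lower bounds normally choose their own hard data. Here the histogram is given, and a protocol may be built for it.

The following example shows what the answer must account for. Half of the values are within 1 of $0$, half are within 1 of a large number $D$, and one key has value $3D/2$. Its z-score is about 2, so tail bounds suggest that finding it takes linear communication. Now wrap the number line around a circle of circumference $D$. The two modes merge, and the outlier lands on the opposite side. Wrapping commutes with addition, so the aggregator can do it after receiving the sketches. We prove that, up to logarithmic factors, no protocol can do better than to use the best wrapping.

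Write $\kappa(a)=N/(1+z(a)^2)$, where $z(a)$ is the largest z-score of the value $a$ over all wrappings. Our contributions, in the model of Section 2, are as follows.

- **The accuracy curve.** A protocol that uses $C\ge1$ bits per node and lists $k$ keys finds a given key of value $a$ with probability $O(C/\kappa(a)+k/N)$, even if it knows the histogram. One two-round protocol attains essentially $\min(1,C/\kappa(a))$ for all keys at once, with polylogarithmic overhead (Theorem 1).
- **A threshold algorithm for signed data.** The Circular Threshold Algorithm (CTA) answers top-$k$ queries, with ties, for any score of the aggregated value. If the answer has at most $N/2$ keys, CTA is instance-optimal up to two logarithmic factors among all bounded-error protocols (Theorem 2).
- **The cost of a single round.** For a known histogram, this cost is governed by the closest pair of an outlier and a non-outlier. It can be exponentially larger than the cost with two rounds (Theorem 3).

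Section 2 defines the model and Section 3 presents the algorithms. Section 4 proves the theorems, and Section 5 evaluates them on integer data. Section 6 discusses related work and Section 7 concludes.

## 2. PRELIMINARIES

### 2.1 Distributed Outlier Detection

Let $G$ be a finite abelian group with $|G|\ge2$. Let $N\ge16$ and $L\ge2$. Node $l$ holds $\mathbf x_l\in G^N$, and the global data is $\mathbf x=\sum_l\mathbf x_l=(x_1,\dots,x_N)$. All parties share random coins. We put

$$W=\log_2|G|\cdot\log_2(N|G|).$$

All implied constants are absolute.

**Definition 1 (outlier query).** *A query consists of a score $f:G\to\mathbb R$, an integer $k\in[N]$, and a floor $t_0\ge-\infty$. The score may depend on the total $\sum_jx_j$. Let $\tau(\mathbf x)$ be the larger of $t_0$ and the $k$-th largest of the numbers $f(x_j)$. The answer is $O(\mathbf x)=\{j:f(x_j)\ge\tau(\mathbf x)\}$.*

Taking $t_0=-\infty$ gives top-$k$ with ties, and taking $k=N$ gives a threshold query.

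An instance is a multiset of aggregated values. A competing protocol may know the multiset, but not which key holds which value or how the values are split.

**Definition 2 (cost on an instance).** *In the* shuffled experiment *for $\mathbf x$, entry $x_j$ is stored under key $\pi(j)$ for a uniformly random permutation $\pi$. The slices are uniformly random subject to having this vector as their sum. The* cost *of a protocol on $\mathbf x$ is the expected number of bits sent by the nodes in this experiment, divided by $L$.*

A lower bound on this cost also holds for the worst order and split. Our lower bounds allow every message to be heard by all parties, and they do not charge the aggregator. As usual, messages are prefix-free. Our algorithms work for every order and split, use only links between the nodes and the aggregator, and are charged for both directions.

### 2.2 Circular Z-Scores

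A *character* is a homomorphism $\theta$ from $G$ to the complex unit circle. There are $|G|$ characters. For $G=\mathbb Z_q$ they are the maps $a\mapsto e^{2\pi i na/q}$. Write $|g|_\theta=|\theta(g)-1|$. This quantity is subadditive, and $|-g|_\theta=|g|_\theta$.

**Definition 3 (circular z-score).** *Let*

$$m_\theta=\frac1N\sum_j\theta(x_j),\qquad \sigma_\theta^2=\frac1N\sum_j|\theta(x_j)-m_\theta|^2.$$

*For $a,a'\in G$, define*

$$z(a)=\max_\theta\frac{|\theta(a)-m_\theta|}{\sigma_\theta},\qquad z(a,a')=\max_\theta\frac{|a-a'|_\theta}{\sigma_\theta},$$

*where $0/0=0$ and $t/0=\infty$ for $t>0$. Put $\kappa(a)=N/(1+z(a)^2)$ and $\kappa(a,a')=N/(1+z(a,a')^2)$.*

For independent uniform indices $s,t$ we have

$$\mathbb E|a-x_s|_\theta^2=|\theta(a)-m_\theta|^2+\sigma_\theta^2,\qquad \mathbb E|x_s-x_t|_\theta^2=2\sigma_\theta^2.\tag{1}$$

### 2.3 Hellinger Distance and Information

Let $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, and measure information in nats. We use three standard facts; see [3].

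**(F1)** Applying the same map to two random variables cannot increase $d$. In particular, $|\sqrt{P(A)}-\sqrt{P'(A)}|\le d(P,P')$ for every event $A$. If two joint laws share a marginal, then $d^2$ is the average of $d^2$ between their conditional laws.

**(F2)** Suppose $\alpha$ is uniform on $n$ values and $\Pi$ has conditional law $P_\alpha$. Since $d^2$ is at most relative entropy, $d^2(P_\beta,P_{\beta'})\le2n\,I(\alpha;\Pi)$ for any two values $\beta,\beta'$. Also, $\sum_iI(\alpha_i;\Pi)\le H(\Pi)$ whenever the $\alpha_i$ are independent.

**(F3)** Let $P(\xi,\eta)$ be the transcript law of a two-party protocol with private coins on inputs $\xi,\eta$. The Pythagorean lemma of [3] gives

$$d^2\big(P(\xi,\eta),P(\xi',\eta)\big)\le2\,d^2\big(P(\xi,\eta),P(\xi',\eta')\big).$$

## 3. ALGORITHM

All our protocols use the same screening step. It builds a CountSketch [6] of the data, centered at random entries, and reads the counters through every character.

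### 3.1 Distributed Compression

The procedure SCREEN$(S,M)$ takes a public set $S$ of keys and a number $M\ge16$ of buckets. It uses $R=\Theta(\log(N|G|))$ independent repetitions, where $R$ is a multiple of 10.

**Measurement.** Repetition $r$ draws a uniform reference key from $[N]$, whose value we call $b_r$. It also draws independent uniform buckets $h_r(j)\in[M]$ and signs $\varepsilon_{rj}$. The counters are

$$y_{r,i}=\sum_{j\in S:\,h_r(j)=i}\varepsilon_{rj}(x_j-b_r).$$

Both $b_r$ and the counters are linear in $\mathbf x$. Each node computes them on its slice, and the aggregator adds the results.

**Calibration.** For each $\theta$, let $\rho_\theta$ be the $0.9R$-th smallest of $|y_{1,1}|_\theta,\dots,|y_{R,1}|_\theta$.

**Screening.**

- A key $j\in S$ is *flagged* if, for some $\theta$, we have $|y_{r,h_r(j)}|_\theta>\rho_\theta$ in more than half of the repetitions.
- A value $a\in G$ is *exposed* if, for some $\theta$, we have $|a-b_r|_\theta>2\rho_\theta$ in at least four fifths of the repetitions.

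**Fetching.** In a second round, the aggregator requests the exact values of the flagged keys, up to a limit of $4M\ln|G|$ keys.

One call costs $O(MW)$ bits per node and time polynomial in $N$ and $|G|$.

### 3.2 Detection under a Budget

Algorithm 1 screens geometrically smaller samples of the keys, as in [12]. Its steps run in parallel, so it takes two rounds.

> **Algorithm 1: Budgeted Detection**
>
> **Input:** integer budget $B\ge1$
>
> **Output:** a set of keys with their exact values
>
> 1. Set $M=3200B$. If $M\ge N$, fetch and return all keys.
> 2. Fetch a uniformly random set of $M$ keys.
> 3. For $i=0,\dots,\lceil\log_2N\rceil$, put each key in $S_i$ independently with probability $2^{-i}$, and run SCREEN$(S_i,M)$.
> 4. Return all fetched keys.

### 3.3 Circular Threshold Algorithm

We will see that every key with an exposed value is fetched. The unexposed values therefore bound the scores of all unseen keys. This gives a stopping rule in the manner of [8].

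> **Algorithm 2: CTA**
>
> **Input:** query $(f,k,t_0)$
>
> **Output:** outlier set
>
> 1. Compute $\sum_jx_j$ from the local totals.
> 2. For $M=16,32,64,\dots$, while $M\le N$:
>    - Run SCREEN$([N],M)$.
>    - Let $t$ be the larger of $t_0$ and the $k$-th largest fetched score. If fewer than $k$ keys were fetched, let $t=t_0$.
>    - If every $a\in G$ with $f(a)\ge t$ is exposed, return the fetched keys of score at least $t$.
> 3. Fetch all keys and return the exact answer.

## 4. THEORETICAL ANALYSIS

Our first theorem gives the best probability of finding each key at each budget.

**THEOREM 1.** *Let $\mathbf x\in G^N$ and $j\in[N]$.*

*(a) Suppose a protocol has cost at most $C$ on $\mathbf x$, where $C\ge1$, and lists at most $k$ keys. In the shuffled experiment, it lists $\pi(j)$ with probability $O\big(C/\kappa(x_j)+k/N\big)$.*

*(b) Algorithm 1 uses $O(BW\log N)$ bits per node and fetches $j$ with probability at least $(1-1/N)\min\{1,B/\kappa(x_j)\}$.*

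Fix a score for which the top $k$ keys are uniquely determined, and report the best $k$ fetched keys. Every true outlier that was fetched is then reported. Take $B$ to be a sufficiently large constant times $C$. The expected fraction of missed outliers, which is the "error on key" of [17], then exceeds that of any protocol in (a) by at most $O(k/N)$.

A protocol that must be correct on all inputs also has to rule out outliers that are absent. The maximum in the next theorem therefore ranges over values in $G$.

**THEOREM 2.** *Fix an outlier query. Let $\kappa^*(\mathbf x)=\max\{\kappa(a):a\in G,\ f(a)\ge\tau(\mathbf x)\}$, with $\max\emptyset=0$.*

*(a) On every input, CTA returns $O(\mathbf x)$ with probability at least $1-1/N$. It uses $O(\log N)$ rounds and $O((1+\kappa^*(\mathbf x))W)$ expected bits per node.*

*(b) Suppose a protocol answers the query with probability at least $2/3$ on every input. Its cost on every $\mathbf x$ with $|O(\mathbf x)|\le N/2$ is $\Omega(\kappa^*(\mathbf x))$.*

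In a *single-round* protocol, as in [17], each node sends one message that depends only on its slice and the coins.

**THEOREM 3.** *Let $T$ be a nonempty proper subset of $[N]$ such that no value of $\mathbf x$ occurs both inside and outside $T$. Put $\kappa_1=\max_{u\in T,\,v\notin T}\kappa(x_u,x_v)$.*

*(a) A single round of $O((1+\kappa_1)W)$ bits per node finds $T$ with probability at least $1-1/N$, provided that $\kappa_1$ is known and the aggregator knows which values occur inside and outside $T$.*

*(b) If a single-round protocol of cost $C$ outputs $\pi(T)$ with probability at least $2/3$ in the shuffled experiment, then $C+1=\Omega(\kappa_1)$.*

The proofs rest on two lemmas. The first shows that screening finds the values with a large circular z-score. The second shows that a value with a small circular z-score can be planted without any cheap protocol noticing.

### 4.1 Accuracy of Screening

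For a fixed set $S$, put

$$V_\theta=\frac1M\sum_{j\in S}\big(|\theta(x_j)-m_\theta|^2+\sigma_\theta^2\big),\qquad \hat x_{rj}=b_r+\varepsilon_{rj}\,y_{r,h_r(j)}.$$

**LEMMA 1.** *With probability at least $1-N^{-2}$, all of the following hold in SCREEN$(S,M)$.*

1. *For all $\theta$, $2\rho_\theta\le7\sqrt{V_\theta}$.*
2. *For all $\theta$ and $j\in S$, $|\hat x_{rj}-x_j|_\theta\le\rho_\theta$ in more than four fifths of the repetitions.*
3. *Every key in $S$ with an exposed value is fetched.*
4. *A value $a$ is exposed if $|\theta(a)-m_\theta|>4\sigma_\theta+7\sqrt{V_\theta}$ for some $\theta$.*

*Proof.* Consider the statistics

$$|y_{r,1}|_\theta,\quad |y_{r,h_r(j)}|_\theta,\quad |\hat x_{rj}-x_j|_\theta,\quad |\theta(b_r)-m_\theta|.$$

There are at most $(2N+2)|G|$ of them, and each is i.i.d. over $r$. By the Dvoretzky–Kiefer–Wolfowitz inequality [13], an empirical distribution function deviates from the true one by more than $0.01$ somewhere with probability at most $2e^{-2R/10^4}$. Choose $R$ so that, with probability at least $1-N^{-2}$, this happens for none of these statistics. Assume that event.

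Let $Z$ be the first counter of a fresh repetition, with reference value $b$ and hash function $h$. Given $b$, the mean of $\theta(Z)$ is $\prod_{j\in S}\big(1-|x_j-b|_\theta^2/(2M)\big)$. Together with (1), this gives $\mathbb E|Z|_\theta^2\le V_\theta$. By the choice of $\rho_\theta$,

$$\mathbb P\{|Z|_\theta>\rho_\theta\}\le0.11,\qquad\mathbb P\{|Z|_\theta\ge\rho_\theta\}\ge0.09.\tag{2}$$

Markov's inequality now gives claim 1.

The error $\hat x_{rj}-x_j$ has the law of $Z$ conditioned on $h(j)\ne1$. It therefore exceeds $\rho_\theta$ in $|\cdot|_\theta$ with probability at most $0.11/(1-1/M)<0.12$. This gives claim 2.

For claim 3, suppose $x_j$ is exposed through $\theta$. By claim 2 and the triangle inequality, $|y_{r,h_r(j)}|_\theta>\rho_\theta$ in more than three fifths of the repetitions. So $j$ is flagged.

It remains to bound the number of flagged keys. A flagged key satisfies $\mathbb P\{|Z|_\theta>\rho_\theta\mid h(j)=1\}\ge0.49$ for some $\theta$. By (2) and Pinsker's inequality,

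$$I(\mathbf 1_{h(j)=1};Z)\ge\frac{2(0.38)^2}{M}>\frac1{4M}.$$

These indicators are independent and $H(Z)\le\ln|G|$. By (F2), at most $4M\ln|G|$ keys are flagged, so all of them are fetched.

Finally, Chebyshev's inequality shows that $|\theta(b_r)-m_\theta|\le4\sigma_\theta$ in at least a fraction $15/16-0.01$ of the repetitions. With claim 1, this gives claim 4. ∎

For $S=[N]$ we have $7\sqrt{V_\theta}\le10\sigma_\theta\sqrt{N/M}$. If $400\kappa(a)\le M\le N$, then $z(a)^2\ge399N/M$, and so $z(a)>4+10\sqrt{N/M}$. Thus, on the event of Lemma 1,

$$S=[N]\ \text{ and }\ 400\kappa(a)\le M\le N\quad\Longrightarrow\quad a\text{ is exposed}.\tag{3}$$

### 4.2 Planting a Value

We first reduce to two parties. Take a protocol of cost $C$ on $\mathbf x$, and call the two nodes that send the fewest expected bits Alice and Bob. Let $\omega$ consist of all coins and the slices of the other nodes. Let $X$ be Alice's slice and $Y$ the sum of all remaining slices.

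Then $X$ is uniform, $X+Y$ is the shuffled data, and $\omega$ is independent of $(\pi,X)$. Given $\omega$, Bob's slice is determined by $Y$, and both parties can simulate everyone else. We obtain a two-party protocol with public coins $\omega$. Its transcript $\Pi$ has expected length at most $2C$, and the output is a function of $(\omega,\Pi)$.

For a value $a$ and indices $u\ne v$, let $\mathbf x^{uv}$ be obtained from $\mathbf x$ by replacing $x_u$ with $a$ and $x_v$ with $x_v+x_u-a$. This preserves the total. Any change to the total could be detected with one group element per node.

**LEMMA 2.** *Let $\mathbf x$ have $n\ge8$ entries and let $z(a)<\infty$. Suppose a two-party protocol has expected length at most $C$ in the shuffled experiment for $\mathbf x$. Let $d_{uv}$ be the distance between the laws of $(\omega,\pi(u),\pi(v),\Pi)$ in the experiments for $\mathbf x$ and $\mathbf x^{uv}$. Then, for a uniform pair $u\ne v$,*

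$$\mathbb E\,d_{uv}^2=O\big(C(1+z(a)^2)/n\big).$$

*Proof.* **Step 1: independent private randomness.** Give each entry an independent uniform *owner*, Alice or Bob. For a set $Q$ of entries, let $K_A$ and $K_B$ be the sets of keys occupied by Alice's and Bob's entries outside $Q$. Define

$$E_Q=\big(\omega,\ \text{the owners outside }Q,\ K_A,\ K_B,\ Y|_{K_A},\ X|_{K_B}\big).$$

This determines the set $\pi(Q)$. Given $E_Q$, the following four objects are independent and uniform:

- the arrangement of Alice's entries on $K_A$;
- the arrangement of Bob's entries on $K_B$;
- the arrangement of $Q$ on $\pi(Q)$;
- the vector $X|_{\pi(Q)}$.

Outside $\pi(Q)$, $X$ depends only on the first of these and $Y$ only on the second. Substituting arbitrary inputs $\xi,\eta\in G^{\pi(Q)}$ for $X,Y$ on $\pi(Q)$ therefore gives a protocol with private coins. Call its transcript law $P_Q(\xi,\eta)$.

For $w\in G^{\pi(Q)}$, put

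$$F_w(\xi)=\sqrt{P_Q(\xi,w-\xi)}.$$

For such vector-valued functions, let $\|F\|^2=\mathbb E_\xi\|F(\xi)\|_2^2$ with $\xi$ uniform.

**Step 2: a weighted sum over characters.** Take $Q=\{u,v\}$, and let $w$ be the true values on $\pi(Q)$. For $g\in G$, let $\Delta_g$ equal $g$ at $\pi(u)$, $-g$ at $\pi(v)$, and zero elsewhere. Define

$$\varphi_{uv}(g)=\mathbb E\,\|F_w-F_w(\cdot+\Delta_g)\|^2.$$

Parseval's identity on $G^{\pi(Q)}$ shows that

$$\varphi_{uv}(g)=\sum_\theta\lambda_\theta|g|_\theta^2,\tag{4}$$

with weights $\lambda_\theta\ge0$ that do not depend on $g$.

The variables $E_Q$, $\pi(u)$, $\pi(v)$ and $Y|_{\pi(Q)}$ have the same joint law in the experiments for $\mathbf x$ and $\mathbf x^{uv}$. Given these variables, the two experiments differ by adding $\Delta_{a-x_u}$ to Alice's input. By (F1) and (F3),

$$d_{uv}^2\le2\varphi_{uv}(a-x_u).\tag{5}$$

**Step 3: rearranging four entries.** Now let $|Q|=4$. Given $E_Q$, each of the 24 arrangements of $Q$ gives a vector of values on $\pi(Q)$. Taking maxima over pairs $w',w''$ of these vectors, define

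$$\mu_Q=\max\|F_{w'}-F_{w''}(\cdot+w''-w')\|^2,\qquad \nu_Q=\max\|F_{w'}-F_{w''}\|^2.$$

Thus $\mu_Q$ measures the effect of a rearrangement that leaves Bob's input fixed, and $\nu_Q$ the effect of one that leaves Alice's input fixed. Put $I_Q=\mathbb E(\mu_Q+\nu_Q)$. We claim that

$$\varphi_{uv}(x_i-x_{i'})\le5I_Q\qquad\text{whenever }u,v,i,i'\in Q.\tag{6}$$

This is trivial if $i=i'$. Otherwise let $\Delta=\Delta_{x_i-x_{i'}}$. In the definition of $\varphi_{uv}$, reveal the keys of the other two entries of $Q$. By (F1) this can only increase the distance. The shares at those keys are then known, and Alice's shares there are uniform whoever the owners are. Hence

$$\varphi_{uv}(x_i-x_{i'})\le\mathbb E\|F_w-F_w(\cdot+\Delta)\|^2,$$

where $F$ and the true arrangement $w$ now refer to all of $Q$.

Choose an arrangement $w'$ that puts entry $i'$ at key $\pi(u)$ and entry $i$ at key $\pi(v)$. Exchanging these two entries gives the arrangement $w''=w'+\Delta$. The chain

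$$F_w,\quad F_{w'},\quad F_{w''}(\cdot+\Delta),\quad F_w(\cdot+\Delta)$$

has steps of length at most $\sqrt{\nu_Q}$, $\sqrt{\mu_Q}$ and $\sqrt{\nu_Q}$. Since $(\sqrt\mu+2\sqrt\nu)^2\le5(\mu+\nu)$, claim (6) follows.

**Step 4: most rearrangements go unnoticed.** Fix $\lfloor n/4\rfloor$ disjoint quadruples. Call a quadruple *pure* if its entries have a common owner. Let $E^*$ consist of $E_\emptyset$ and the key set of each pure quadruple. Let $\alpha_Q$ be the arrangement of $Q$ if $Q$ is pure, and a constant otherwise.

Given $E^*$, the $\alpha_Q$ are independent, and they are uniform for pure quadruples. By (F2),

$$\sum_QI(\alpha_Q;\Pi\mid E^*)\le H(\Pi\mid\omega)\le C.$$

Condition on the event that Alice owns all of $Q$. It has probability $1/16$ and is independent of $E_Q$. On this event, $E^*$ determines $E_Q$ and $\eta=Y|_{\pi(Q)}$, and $\eta$ is uniform given $E_Q$. Since $\alpha_Q$ is uniform given $E^*$,

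$$I(\alpha_Q;\Pi\mid E^*)\ge I(\alpha_Q;\Pi\mid E_Q,\eta)\ge\frac{\mathbb E\mu_Q}{48}.$$

The last step is (F2), applied to the conditional laws $P_Q(w'-\eta,\eta)$.

The event that Bob owns all of $Q$ gives the same bound for $\nu_Q$. Therefore $\sum_QI_Q\le768C$. Averaging over the choice of the quadruples shows that $\mathbb E\,I_Q=O(C/n)$ for a uniform four-element set $Q$.

**Step 5: conclusion.** Let $s,t$ be independent uniform indices. By (1), every character satisfies

$$|a-x_u|_\theta^2\le2|\theta(a)-m_\theta|^2+2|\theta(x_u)-m_\theta|^2\le z(a)^2\,\mathbb E|x_s-x_t|_\theta^2+2\,\mathbb E|x_u-x_s|_\theta^2.$$

By (4), the inequality between the outer expressions also holds with $\varphi_{uv}$ in place of $|\cdot|_\theta^2$.

Average over $u\ne v$, and extend $\{u,v,s,t\}$ at random to a set $Q$ of size four. By symmetry, $Q$ is uniform. Now (5), (6) and Step 4 give

$$\mathbb E\,d_{uv}^2\le10\,(z(a)^2+2)\,\mathbb E\,I_Q=O\big(C(1+z(a)^2)/n\big).\qquad∎$$

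The proof uses the length of the transcript only on $\mathbf x$ itself. This is why it yields a bound for each instance.

### 4.3 Detection Probability

*Proof of Theorem 1(a).* Put $a=x_j$ and $z=z(a)$. If $z^2>N/4$ the bound is trivial, so assume otherwise. Let $m'_\theta,\sigma'_\theta,z'$ refer to the data with entry $j$ removed. Then

$$\theta(a)-m'_\theta=\tfrac N{N-1}\big(\theta(a)-m_\theta\big),\qquad (N-1)\sigma_\theta'^2=N\sigma_\theta^2-\tfrac N{N-1}|\theta(a)-m_\theta|^2\ge\tfrac N2\sigma_\theta^2.$$

Hence $z'(a)^2\le8z^2$.

Add $\pi(j)$ and both shares at that key to the public coins, and apply Lemma 2 to the other $N-1$ entries. Let $p_i$ be the probability that $\pi(i)$ is listed in the experiment for $\mathbf x$.

In $\mathbf x^{uv}$, entries $j$ and $u$ have the same value. By symmetry, their keys are listed with the same probability $p'$. By (F1), both $\sqrt{p_j}$ and $\sqrt{p_u}$ are within $d_{uv}$ of $\sqrt{p'}$. Thus $p_j\le2p_u+8d_{uv}^2$. Since $\sum_up_u\le k$, averaging over $u,v$ gives

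$$p_j\le\frac{2k}{N-1}+O\Big(\frac{C(1+z^2)}N\Big).\qquad∎$$

*Proof of Theorem 1(b).* The communication bound is immediate. Assume $M<N$, and write $z=z(x_j)$ and $\kappa=\kappa(x_j)$.

If $z\le10$, step 2 fetches $j$ with probability $M/N\ge B/\kappa$. If $\kappa\le8B$, then (3) applies to $S_0=[N]$.

In the remaining case, some level has sampling rate $p\in[2B/\kappa,4B/\kappa]$. Let $S$ be its sample, and let $\theta$ attain $z$. Condition on $j\in S$. By Markov's inequality, with probability at least $1/2$ the other keys contribute at most

$$4pN\sigma_\theta^2\le16B(1+z^2)\sigma_\theta^2$$

to $MV_\theta$. Key $j$ itself contributes $(1+z^2)\sigma_\theta^2$. Since $z>10$, we then have $V_\theta\le\frac{18}{3200}z^2\sigma_\theta^2$, and so

$$4\sigma_\theta+7\sqrt{V_\theta}<z\sigma_\theta.$$

By claims 3 and 4 of Lemma 1, $j$ is fetched with probability at least $(p/2)(1-N^{-2})\ge(1-1/N)B/\kappa$. ∎

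### 4.4 Instance Optimality of CTA

*Proof of Theorem 2(a).* With probability at least $1-1/N$, Lemma 1 holds in every phase. Assume this.

We always have $t\le\tau(\mathbf x)$. If CTA stops in step 2, every key of score at least $t$ has been fetched. This forces $t=\tau(\mathbf x)$, so the answer is correct.

In a phase with $M\ge400\kappa^*$, (3) shows that all values of score at least $\tau(\mathbf x)$ are exposed. All of $O(\mathbf x)$ is then fetched, so $t=\tau(\mathbf x)$ and CTA stops. If there is no such phase, then $N=O(\kappa^*)$. In either case the costs sum to $O((1+\kappa^*)W)$.

Every run costs $O(NW)$, so the failure event adds only $O(W)$ to the expectation. ∎

*Proof of Theorem 2(b).* We may assume $\kappa^*>0$. Let $a$ attain $\kappa^*$. At least one fifth of the pairs $u\ne v$ lie outside $O(\mathbf x)$. Fix such a pair. Planting preserves the total, so the score function is unchanged.

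Of $u$ and $v$, consider the one with the higher score in $\mathbf x^{uv}$. That score is at least $f(a)\ge\tau(\mathbf x)$. Any entry with a strictly higher score is unchanged and exceeds $\tau(\mathbf x)$, and there are fewer than $k$ such entries. So $O(\mathbf x^{uv})$ meets $\{u,v\}$.

The output therefore meets $\{\pi(u),\pi(v)\}$ with probability at most $1/3$ for $\mathbf x$ and at least $2/3$ for $\mathbf x^{uv}$. By (F1), $d_{uv}^2\ge1/20$. Hence $\mathbb E\,d_{uv}^2\ge1/100$, and Lemma 2 shows that the cost is $\Omega(\kappa(a))$. ∎

The theorem also covers the problem of [17], in which the score depends on an unknown mode.

**COROLLARY 1.** *Let $G=\mathbb Z_q$, and suppose more than half of the entries equal an unknown value $b$. Let $f(a)$ be the cyclic distance from $a$ to $b$, and let $t_0=1$. There is a protocol that is correct with probability $1-O(1/N)$ on all such inputs. Whenever at least $2N/3$ entries equal $b$, it uses $O((1+\kappa^*)W)$ expected bits per node, while every protocol with error at most $1/3$ on all such inputs has cost $\Omega(\kappa^*)$.*

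*Proof.* Fetch $\Theta(\log N)$ random keys. If one value fills at least $60\%$ of the sample, take it as $b$ and run CTA. Otherwise fetch everything. Hoeffding's inequality gives the claims about this protocol.

For the lower bound, planting changes only two entries, and $2N/3-2>N/2$. So $b$ remains the majority value, and the proof of Theorem 2(b) applies. ∎

### 4.5 Single-Round Protocols

*Proof of Theorem 3(a).* Put $M=\max(16,\lceil200\kappa_1\rceil)$. If $M>N$, send everything. Otherwise send the measurements of SCREEN$([N],M)$.

Call a value $a$ *consistent* with key $j$ if, for every $\theta$, $|\hat x_{rj}-a|_\theta\le\rho_\theta$ in more than four fifths of the repetitions. On the event of Lemma 1, $x_j$ is consistent. Any consistent $a$ satisfies $|a-x_j|_\theta\le2\rho_\theta$ for all $\theta$, so $z(a,x_j)^2\le100N/M$.

Values on opposite sides of $T$ have $z^2\ge199N/M$. Any consistent value that occurs in $\mathbf x$ therefore identifies the side of $j$. ∎

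*Proof of Theorem 3(b).* Let Alice be the node with the shortest expected message $\Pi$, and let $X$ be her slice. Let $Y$ be the sum of the other slices, and let $\omega$ contain the coins and all but one of the other slices. The output is a function of $(\omega,Y,\Pi)$, and $H(\Pi\mid\omega)\le C$.

Fix $u\in T$ and $v\notin T$. Repeat Step 1 of Lemma 2 with Alice owning every entry. The law of her message given $E_Q$ depends only on her own input $\xi$ on $\pi(Q)$. Call it $P_Q(\xi)$. Define

$$\varphi(g)=\mathbb E\,d^2\big(P_{\{u,v\}}(\xi),P_{\{u,v\}}(\xi+\Delta_g)\big).$$

By Parseval's identity, $\varphi$ has the form (4).

Put $g_0=x_v-x_u$. Adding $\Delta_{g_0}$ to $X$ while keeping $Y$ fixed exchanges the values of $u$ and $v$. The event that $\pi(u)$ is listed and $\pi(v)$ is not has probability at least $2/3$ before the exchange and at most $1/3$ after it. Hence $\varphi(g_0)\ge1/20$.

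Now take distinct $s,t\notin\{u,v\}$ and put $Q=\{u,v,s,t\}$. Revealing $\pi(s)$ and $\pi(t)$ gives

$$\varphi(g)\le\mathbb E\,d^2\big(P_Q(\xi),P_Q(\xi+\Delta_g)\big).$$

Given $(E_Q,\xi)$, the arrangement of $Q$ is uniform. The right side is therefore unchanged if $\Delta_g$ is placed at $\pi(s),\pi(t)$ instead of $\pi(u),\pi(v)$. For $g=x_t-x_s$, this shift exchanges $s$ and $t$. Let $\alpha_{st}$ be their order on their two keys. By (F2),

$$\varphi(x_t-x_s)\le4\,I\big(\alpha_{st};\Pi\mid\omega,Y,\pi(u),\pi(v),\{\pi(s),\pi(t)\}\big).$$

Take $\lfloor(N-2)/2\rfloor$ disjoint pairs, and condition also on all their key sets. As in Step 4, the orders remain independent and uniform, so these informations sum to at most $C$. Consequently $\mathbb E\,\varphi(x_s-x_t)=O(C/N)$ for independent uniform $s,t\notin\{u,v\}$.

Let $\sigma'_\theta$ refer to the data without $u$ and $v$. Comparing the two bounds on $\varphi$ through (1) and (4), we find a character with

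$$|g_0|_\theta>0,\qquad \sigma_\theta'^2\le O(C/N)\,|g_0|_\theta^2.$$

Let $\beta\in(0,\pi]$ be the absolute value of the argument of $\theta(g_0)$. Put $n=\lfloor\pi/\beta\rfloor$ and $\chi=\theta^n$. Then $|g_0|_\chi^2\ge2$ and $n|g_0|_\theta\le\pi$. By (1) and subadditivity, $\sigma'_\chi\le n\sigma'_\theta$, so $\sigma_\chi'^2=O(C/N)$.

Restoring the two entries gives $\sigma_\chi^2\le\sigma_\chi'^2+8/N$. Thus $z(x_u,x_v)^2=\Omega(N/(C+1))$, as required. ∎

## 5. EVALUATION ON INTEGER DATA

We now compare $\kappa$ analytically with the tail bounds of earlier sketches. Let $G=\mathbb Z_q$, and represent the values by integers. For a center $b$ and a set $J$ of entries, put

$$\Gamma_J(t)=\sum_{j\in J}\min\{1,(x_j-b)^2/t^2\}.$$

### 5.1 One Mode

**PROPOSITION 1.** *Let $a,b$ be integers with $1\le t=|a-b|\le q/2$.*

*(a) For all data, $\kappa(a)\le20\,\Gamma_{[N]}(t)$.*

*(b) Suppose $|J|\ge N/2$ and the histogram of $(x_j)_{j\in J}$ on the integers is unimodal with its peak at $b$. Then $\kappa(a)=\Omega(\Gamma_J(t))$.*

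*Proof.* (a) Take $\theta(g)=e^{2\pi ing/q}$ with $n=\lfloor q/(2t)\rfloor$, and write $\Gamma=\Gamma_{[N]}(t)$. Then $|a-b|_\theta\ge\sqrt2$, and (1) gives

$$\sigma_\theta^2+|m_\theta-\theta(b)|^2\le\pi^2\Gamma/N.$$

If $2\pi^2\Gamma\le N$, then $|\theta(a)-m_\theta|^2\ge1/2$, and so $\kappa(a)\le2\pi^2\Gamma$. Otherwise use $\kappa(a)\le N$.

(b) Write a nontrivial character as $\theta(g)=e^{i\beta g}$ with $0<|\beta|\le\pi$. On an interval of $n\ge2$ consecutive integers, $\theta$ has variance $\Omega(\min\{1,n^2\beta^2\})$. For $n|\beta|\le2\pi$, this follows by considering the pairs at distance between $n/4$ and $n/2$. For $n|\beta|>2\pi$, the mean has modulus at most $\pi/(n|\beta|)<1/2$.

The level sets of a unimodal histogram are intervals containing $b$. Summing over them gives

$$N\sigma_\theta^2=\Omega\big(\Gamma_J(1/|\beta|)\big).$$

Averaging $|\theta(b)-m_\theta|^2\le2|x_j-b|_\theta^2+2|\theta(x_j)-m_\theta|^2$ over $j\in J$ then shows that $|\theta(b)-m_\theta|=O(\sigma_\theta)$. Moreover,

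$$|a-b|_\theta^2\,\Gamma_J(t)\le4\min\{1,\beta^2t^2\}\,\Gamma_J(t)\le4\,\Gamma_J(1/|\beta|)=O(N\sigma_\theta^2).$$

If $\Gamma_J(t)>0$, it follows that $z(a)^2=O(1+N/\Gamma_J(t))$, which proves the claim. ∎

Suppose that, after the $s$ largest deviations from $b$ are removed, the squares of the others sum to at most $st^2$. This is the usual condition under which an $\ell_2$ tail guarantee detects a deviation of order $t$. It implies $\Gamma_{[N]}(t)\le2s$, so $\kappa(a)=O(s)$.

Our bound is therefore never worse than the tail bound, up to logarithmic factors. By part (b), the tail of a unimodal bulk is an obstacle for every protocol.

### 5.2 Several Modes

Return to the example of Section 1, with $D\ge\sqrt N$ even and $q\ge4D$ a multiple of $D$. For the outlier $a=3D/2$, we have $\Gamma_{[N]}(|a-b|)=\Omega(N)$ for every center $b\ne a$.

The character $\theta(g)=e^{2\pi ig/D}$ has $\sigma_\theta^2=O(1/N)$, $m_\theta=1+O(N^{-1/2})$ and $\theta(a)=-1$. So $\kappa(a)=O(1)$. For $q$ polynomial in $N$, Algorithm 1 finds the outlier with polylogarithmic communication, without being told $D$.

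### 5.3 One Round against Two

Let $N$ be even and $q=4N$. Split $N-2$ entries evenly between $0$ and $1$, and let the last two entries be $N$ and $N+1$. We want the key of the largest value.

Proposition 1(a) gives $\kappa(N+1)=O(1)$, so two rounds need only polylogarithmic communication. However, $N\sigma_\theta^2\ge(N-2)|1|_\theta^2/4$ for every $\theta$. Thus $z(N+1,N)^2\le5$, and by Theorem 3 a single round needs $\Omega(N)$ bits per node.

## 6. RELATED WORK

### 6.1 Theory of Distributed Outlier Detection

Fagin, Lotem and Naor [8] introduced instance optimality and the Threshold Algorithm. Cao and Wang [5] gave a three-round distributed top-$k$ algorithm. The guarantee of [8] is incomparable with ours. It adapts to the individual lists, but restricts the score and the competing algorithms. Ours adapts only to the aggregated values, but allows every score and every protocol. Ignoring the order of the input follows Afshani, Barbay and Chan [1].

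Worst-case bounds for heavy hitters and moments with nonnegative slices appear in [11, 16]. The randomized communication complexity of permutation-invariant functions of two binary strings is characterized up to a polynomial in [9, 10]. We know of no earlier bound for outlier search that is tight up to logarithmic factors on every histogram.

### 6.2 Compressive Sensing and Data Sketches

Our counters are those of CountSketch [6], and the idea of removing an unknown bias comes from [7, 17]. Braverman, Chestnut, Woodruff and Yang [4] fetch candidate keys in a second pass and separate one pass from two for frequency sums. They also show that arithmetic matters. For vectors over a prescribed set of values, they bound the cost of detecting a new value in terms of its shortest integer representation. That bound is a worst case over multiplicities.

Wang [15] reads counters through characters to estimate frequency sums. We use characters to locate keys and to certify that no outlier has been missed.

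### 6.3 Lower Bound Techniques

Random ownership of coordinates and the Hellinger inequalities are due to Bar-Yossef et al. [3]. Andoni, Jayram and Pătraşcu [2] combined them with Poincaré inequalities, and Step 5 of Lemma 2 is an inequality of that kind. Those arguments draw the coordinates independently.

The new ingredient here is Step 3. It builds a transfer between two arbitrary keys from rearrangements of four entries, and so works within one exact histogram. Creating a second copy of the target and appealing to symmetry follows Nayak's argument for inverting permutations [14].

## 7. CONCLUSIONS

When key order and slices are unrestricted, the circular z-score determines the communication needed to find an outlier, up to logarithmic factors. It gives the best accuracy at each budget, a stopping rule that is instance-optimal whenever the outliers are at most half of the keys, and, in its pairwise form, the cost of a single round.

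Three questions remain open. Our decoder enumerates all characters, so it is efficient only when $|G|$ is polynomial in $N$. The logarithmic gaps may be reducible. Finally, our lower bounds use slices that can cancel arbitrarily, and restricted splits, such as nonnegative ones, call for a separate analysis.
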